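\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{\bf Rational Primal-Dual Barrier Pairs Force Hyperbolicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Primal-dual interior-point methods in Domain-Driven form use a self-concordant barrier together with its Legendre-Fenchel conjugate. We ask which convex sets have a barrier for which both gradients are rational maps. We prove that every convex function $\Phi$ of Legendre type with this property extends holomorphically to the tube over its domain, where it satisfies $\re\Phi(z)\le\Phi(\re z)$. For barriers with this property, it follows that: (1) if the set is a cone, then both the cone and its dual are hyperbolicity cones; (2) if the barrier is a real linear combination of logarithms of polynomials, then the same holds for the homogenization of the set; (3) the support function of the set is always rational, and its epigraph is a hyperbolicity cone; (4) second-order cones and paraboloids are the only examples with a positively curved boundary point; and (5) a cone is symmetric if the barrier and its conjugate are both negative logarithms of homogeneous polynomials. In particular, no choice of barrier gives such a pair for the non-quadratic power cones or for the V\'amos-like cones. The proof uses Morse theory on the complement of the complex poles of $\Phi'$.
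\end{abstract}
\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Consider a problem in Domain-Driven form,
\begin{equation}\label{main-p}
\inf_x\{\langle c,x\rangle : Ax\in D\},
\end{equation}
in which the closed convex set $D$ is described by a \emph{self-concordant (s.c.) barrier} $\Phi$ \cite{NN}. The solver DDS of Karimi and Tun\c{c}el \cite{DDS} treats \eqref{main-p} by a primal-dual method that also evaluates the Legendre-Fenchel (LF) conjugate $\Phi_*$. For LP, SOCP, SDP, convex quadratic constraints and epigraphs of matrix norms, both $\Phi'$ and $\Phi_*'$ are rational maps, so finitely many arithmetic operations evaluate them exactly. We call such a pair $(\Phi,\Phi_*)$ a \emph{rational pair}. For power functions, DDS obtains $\Phi_*$ from an inner Newton iteration. For hyperbolic polynomials it has no practical way to evaluate $\Phi_*$, and it falls back on a primal-heavy method \cite{DDS,DDS3}.

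A convex set has many barriers, so one may hope that a better choice would remove these difficulties. One may also hope to find rational pairs on entirely new classes of sets. We show that rational pairs are very rigid. In particular,
\begin{quote}
\emph{if a convex cone has any s.c.\ barrier that belongs to a rational pair, then the cone and its dual are both hyperbolicity cones.}
\end{quote}
Earlier results on rational conjugates concern functions $-\ln p$ with $p$ a polynomial \cite{Dol,EKP,Huh,AGKMS,CMS}, and those that use convexity take $p$ to be a determinant or a hyperbolic polynomial \cite{SU,ADMV,Wei}. Our results differ from them in three ways:
\begin{itemize}
\item Hyperbolicity is a conclusion and not a hypothesis. To our knowledge, this is new even for $\Phi=-\ln p$.
\item The main theorem assumes no formula for $\Phi$. The function may contain logarithms with coefficients of either sign, arctangents and rational terms. It need not be homogeneous or self-concordant.
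\item The resulting obstructions are properties of the set $D$. They rule out all barriers for $D$ at once.
\end{itemize}

Section \ref{sec:pairs} defines rational pairs and states the main theorem. In Section \ref{sec:hyper} we derive hyperbolicity from it. Section \ref{sec:curved} classifies the examples that have a curved boundary point, and Section \ref{sec:sets} applies the classification to the set constraints of \cite{DDS}. The main theorem is proved in Appendix \ref{app:proof}. Appendix \ref{app:related} discusses related work and the limits of our results.

\section{Rational pairs}\label{sec:pairs}

Let $\Phi:\R^n\to\R\cup\{+\infty\}$ be a closed proper convex function, and let $\Phi_*(y):=\sup_x\{\langle y,x\rangle-\Phi(x)\}$. We write
\[
\Omega:=\inte\dom\Phi,\qquad \Omega_*:=\inte\dom\Phi_*.
\]
The function $\Phi$ is of \emph{Legendre type} if it is essentially smooth and strictly convex on $\Omega$. In that case $\Phi_*$ is also of Legendre type, and $\Phi':\Omega\to\Omega_*$ is a bijection with inverse $\Phi_*'$ \cite[Theorem 26.5]{Roc}. A s.c.\ barrier for a set that contains no lines is of Legendre type. We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\C^n$.

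\begin{definition}
Let $\Phi$ be of Legendre type. We call $(\Phi,\Phi_*)$ a \emph{rational pair} if the coordinates of $\Phi'$ and $\Phi_*'$ are quotients of polynomials whose denominators have no zeros in $\Omega$ and $\Omega_*$, respectively.
\end{definition}

The definition is symmetric in $\Phi$ and $\Phi_*$. If $\Phi$ is real analytic and $\Phi''\succ0$, the condition on the denominators is automatic, and the definition says that $\Phi'$ is a birational map. Let us see an example that is not of the form $-\ln p$.

\begin{example}
Let $A(w):=\sum_{j=1}^m w_jA_j$, where $A_j\succeq0$ and $\sum_jA_j\succ0$. Maximizing successively over $t$, $u$ and $w$ shows that
\begin{align*}
\Phi(t,u,w)&=-\ln\big(t-u^\top A(w)^{-1}u\big)-\sum_{j}\ln w_j,\\
\Phi_*(-\tau,\eta,-\sigma)&=-1-m-\ln\tau-\sum_{j}\ln\Big(\sigma_j-\frac{\eta^\top A_j\eta}{4\tau}\Big)
\end{align*}
is a rational pair. After clearing denominators, both functions in general contain logarithms of polynomials with both signs.
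\end{example}

Here is our main result.

\begin{theorem}\label{thm:tube}
Let $(\Phi,\Phi_*)$ be a rational pair, and let $Q$ be the least common denominator of the coordinates of $\Phi'$. Then $Q$ has no zero in the tube $\Omega+i\R^n$. Hence $\Phi$ extends holomorphically to this tube, and the extension satisfies
\begin{equation}\label{eq:ridge}
\re\Phi(x+i\xi)<\Phi(x)\qquad\text{for all }x\in\Omega,\ \xi\in\R^n\setminus\{0\}.
\end{equation}
The same statements hold for $\Phi_*$ on $\Omega_*+i\R^n$.
\end{theorem}

The idea of the proof is as follows. Normalize $\Phi$ so that its minimum is at $0$, and consider
\[
f(z):=\tfrac12\Phi(2\re z)-\re\Phi(z).
\]
At a critical point we have $\Phi'(z)=\Phi'(2\re z)$. Since $\Phi'$ has a rational inverse, this gives $z=2\re z$, that is, $z=0$. The origin is a local minimum of $f$. A loop around a pole of $\Phi'$, or a violation of \eqref{eq:ridge}, should produce a second critical point of mountain pass type. The difficulty is that $f$ is neither proper nor single-valued, and it has no limit at the points of indeterminacy of $\Phi'$. Appendix \ref{app:proof} deals with these issues.

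\begin{corollary}
If $(\Phi,\Phi_*)$ is a rational pair and $\Omega=\R^n$, then $\Phi$ is a quadratic polynomial.
\end{corollary}
\begin{proof}
The polynomial $Q$ has no complex zeros, so $\Phi$ is a polynomial, say of degree $k\ge2$. By convexity, its leading form is positive at some $h$. Apply \eqref{eq:ridge} at $te^{2\pi i/k}h$ and let $t\to\infty$. We get $1\le\cos^k(2\pi/k)$, so $k=2$.
\end{proof}

\section{Hyperbolic polynomials}\label{sec:hyper}

A real homogeneous polynomial $p$ is \emph{hyperbolic} in direction $e$ if $p(e)\ne0$ and $t\mapsto p(x-te)$ has only real roots for every real $x$. These roots are the \emph{eigenvalues} of $x$. The \emph{hyperbolicity cone} consists of the points with nonnegative eigenvalues. We use the following standard facts \cite{Gar,Ren}. The cone is convex, its interior is the connected component of $\{p\neq0\}$ that contains $e$, and $p$ is hyperbolic in every interior direction. The multiplicity of $0$ as an eigenvalue of $x$ is the same for all these directions. For a cone $K$ we write $K^*:=\{s:\langle s,x\rangle\ge0\ \forall x\in K\}$.

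\begin{lemma}\label{lem:cone}
Let $C\subseteq\R^n$ be an open convex cone, and let $Q$ be a real polynomial that vanishes on $\partial C$ and has no zero in $C+i\R^n$. Then the leading form $Q^0$ of $Q$ has the same two properties. Moreover, $Q^0$ is hyperbolic in every direction in $C$, with hyperbolicity cone $\cl C$.
\end{lemma}
\begin{proof}
We have $Q^0(z)=\lim_{t\to\infty}t^{-\deg Q}Q(tz)$, so the first claim follows from Hurwitz's theorem. If $e\in C$, $x$ is real and $t$ is not real, then $x-te$ is a nonzero complex multiple of a point of $C+i\R^n$. Thus $Q^0(x-te)\neq0$. Finally, $C$ is a connected component of $\{Q^0\ne0\}$.
\end{proof}

From now until the end of Section \ref{sec:sets}, $D\subset\R^n$ is a closed convex set with nonempty interior that contains no lines. Let $D_*$ be the polar of its recession cone, and let $\delta_*(y):=\sup\{\langle y,x\rangle:x\in D\}$ be its support function. If $\Phi$ is a $\vartheta$-s.c.\ barrier for $D$, then $\Omega=\inte D$, $\Omega_*=\inte D_*$, and \cite[Section 2.4]{NN}
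\begin{equation}\label{eq:support}
\delta_*(y)-\frac{\vartheta}{t}\le\langle y,\Phi_*'(ty)\rangle\le\delta_*(y)\qquad\text{for all }y\in\Omega_*,\ t>0.
\end{equation}
The \emph{homogenization} of $D$ and its dual cone are
\[
\hat D:=\cl\{(\tau x,\tau):x\in D,\ \tau>0\},\qquad \hat D^*=\{(-y,r):r\ge\delta_*(y)\}.
\]

\begin{theorem}\label{thm:hyper}
Let $\Phi$ be a s.c.\ barrier for $D$ such that $(\Phi,\Phi_*)$ is a rational pair.
\begin{itemize}
\item[(a)] If $D$ is a cone, then $D$ and $D^*$ are hyperbolicity cones.
\item[(b)] The function $\delta_*$ is rational on $\inte D_*$, the cone $\hat D^*$ is a hyperbolicity cone, and $D$ is unbounded.
\item[(c)] Suppose that $\Phi=-\sum_j a_j\ln p_j$, where the $a_j$ are nonzero real numbers of either sign and the $p_j$ are pairwise non-proportional irreducible real polynomials that are positive on $\inte D$. Then $\hat D$ is also a hyperbolicity cone, and the homogenization of each $p_j$ is hyperbolic in every direction in $\inte\hat D$.
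\end{itemize}
\end{theorem}
\begin{proof}
(a) The gradient of a function of Legendre type is unbounded near every boundary point of its domain. So its least common denominator vanishes on that boundary. By Theorem \ref{thm:tube} and Lemma \ref{lem:cone}, $D_*$ is always a hyperbolicity cone. If $D$ is a cone, the same argument applies to $D$, and $D^*=-D_*$.

(b) Let $Q$ now be the least common denominator of $\Phi_*'$, and write $\langle y,\Phi_*'(y)\rangle=N(y)/Q(y)$. By \eqref{eq:support}, $N(ty)/(tQ(ty))\to\delta_*(y)$ on $\Omega_*$ as $t\to\infty$. Hence $\deg N\le\deg Q+1$ and $\delta_*=N^1/Q^0$, where $N^1$ is the homogeneous part of $N$ of degree $\deg Q+1$. By Lemma \ref{lem:cone}, $Q^0$ has no zero in $\Omega_*+i\R^n$. So $\frac{d}{dt}\Phi_*(ty)$, and therefore $\Phi_*(ty)/t$, converges to $N^1(y)/Q^0(y)$ at every point of this tube. Passing to the limit in \eqref{eq:ridge} gives
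\[
\re\big(N^1(y)/Q^0(y)\big)\le\delta_*(\re y),\qquad y\in\Omega_*+i\R^n.
\]
Consequently the homogeneous polynomial $Q^0(y)\big(rQ^0(y)-N^1(y)\big)$ has no zero in the tube over the open cone $\{(y,r):y\in\Omega_*,\ r>\delta_*(y)\}$. It vanishes on the boundary of this cone, so Lemma \ref{lem:cone} shows that $\hat D^*$ is a hyperbolicity cone. If $D$ were bounded, then $\Omega_*=\R^n$, the form $Q^0$ would be constant, and $\delta_*$ would be linear. This would make $D$ a single point.

(c) Fix $y\in\Omega_*$. Then $x(t):=\Phi_*'(ty)$ and $\varphi(t):=\langle y,x(t)\rangle$ are rational in $t$, and
\[
t\varphi'(t)=\langle\Phi'(x(t)),x'(t)\rangle=-\sum_ja_j\frac{d}{dt}\ln p_j(x(t)).
\]
The right-hand side has only simple poles and vanishes at infinity. So $\varphi$ is bounded at infinity, and its only possible pole is a simple pole at $0$. With \eqref{eq:support} this gives
\begin{equation}\label{eq:gap}
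\langle y,\Phi_*'(ty)\rangle=\delta_*(y)-\frac{\nu}{t}.
\end{equation}
The number $\nu$ is an integer combination of the $a_j$ and depends continuously on $y$. It is therefore constant. Integration gives $\Phi_*(ty)=\Phi_*(y)+(t-1)\delta_*(y)-\nu\ln t$. For $\tau>0$ define
\begin{align*}
\hat\Phi(x,\tau)&:=\Phi(x/\tau)-(\nu+1)\ln\tau\\
&\phantom{:}=\sup_{y\in\Omega_*}\big\{\langle y,x\rangle-\Phi_*(y)-(\tau-1)\delta_*(y)\big\}-\ln\tau,
\end{align*}
and let $\hat\Phi:=+\infty$ for $\tau\le0$. The two expressions show that $\hat\Phi$ is closed, convex and smooth, with the open domain $\inte\hat D$. Its gradient $(y,\eta)$ is rational. By \eqref{eq:gap}, it satisfies
\[
\tau=-\frac{1}{\eta+\delta_*(y)},\qquad x=\tau\,\Phi_*'(\tau y).
\]
So the gradient is injective, $\hat\Phi$ is of Legendre type, and $(\hat\Phi,\hat\Phi_*)$ is a rational pair. As in (a), $\hat D$ is a hyperbolicity cone. The homogenization of $p_j$ divides the denominator of $\hat\Phi'$, and hence its leading form, so it is hyperbolic.
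\end{proof}

Suppose that $D$ in \eqref{main-p} is a direct sum of sets as in (a) or (c). Then Theorem \ref{thm:hyper} says that \eqref{main-p} and its dual are both hyperbolic programs.

A homogeneous polynomial $p$ is called \emph{homaloidal} if $p'/p$ is a birational map \cite{Dol}.

\begin{corollary}\label{cor:symm}
Let $p$ be a real homogeneous polynomial. Let $\Omega$ be a convex connected component of $\{p>0\}$ on which $\Phi:=-\ln p$ has a positive definite Hessian, and let $K:=\cl\Omega$.
\begin{itemize}
\item[(a)] If $p$ is homaloidal, then $p$ is hyperbolic with hyperbolicity cone $K$.
\item[(b)] If $\exp(-\Phi_*)$ is a polynomial on $\Omega_*$, then $K$ is a symmetric cone.
\end{itemize}
\end{corollary}
\begin{proof}
In both cases $(\Phi,\Phi_*)$ is a rational pair, and $\Omega_*=-\inte K^*$. The poles of $\Phi'$ are the zeros of $p$, so (a) follows from Theorem \ref{thm:tube} and Lemma \ref{lem:cone}.

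In case (b), the same argument shows that $\exp(-\Phi_*)$ is hyperbolic with cone $-K^*$. If $u$ and $v$ lie in the hyperbolicity cone of $p$, then $\partial_up\,\partial_vp-p\,\partial_u\partial_vp\ge0$ (apply \cite[Theorem 3.1]{KPV} to each irreducible factor). This means that $\Phi''(x)K\subseteq K^*$. Likewise $\Phi_*''(y)K^*\subseteq K$. The two matrices are inverse to each other when $y=\Phi'(x)$, so $\Phi''(x)K=K^*$ for all $x\in\Omega$.

Fix $e\in\Omega$. Then $K$ is self-dual in the inner product given by $\Phi''(e)$, and each $\Phi''(e)^{-1}\Phi''(x)$ is an automorphism of $K$. By logarithmic homogeneity, the map $x\mapsto\Phi''(e)^{-1}\Phi''(x)e$ has derivative $-2I$ at $e$. So every orbit of the automorphism group in $\Omega$ is open. Since $\Omega$ is connected, there is only one orbit.
\end{proof}

\section{SOCP and quadratic constraints}\label{sec:curved}

We call a boundary point of $D\subset\R^n$, $n\ge2$, \emph{curved} if $\partial D$ is $C^2$ near it and the second fundamental form there has rank $n-1$. For a cone in $\R^n$, $n\geq3$, the largest possible rank is $n-2$. If this rank is attained, we say that the cone has a \emph{curved ray}.

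Let $p$ be a homogeneous polynomial of degree $d\ge2$, and let $z$ be a zero of $p$ with $p'(z)\ne0$. Euler's identity $p''(z)z=(d-1)p'(z)$ shows that the second fundamental form of $\{p=0\}$ at $z$ has rank $n-2$ if and only if $p''(z)$ is nonsingular.

\begin{lemma}\label{lem:curved}
Let $K\subset\R^n$ be a proper cone with a curved ray. Assume that $K^*$ is a hyperbolicity cone, and that some homogeneous polynomial $p$ vanishes on $\partial K$ and has no zero in $\inte K$. Then $K$ is linearly isomorphic to a second-order cone.
\end{lemma}
\begin{proof}
The cone $K$ is semialgebraic, so we may assume that $\partial K$ is analytic near the curved ray. The normals to $K$ near this ray sweep out a hypersurface $\Sigma\subset\partial K^*$. The Gauss map of $\Sigma$ is inverse to that of $\partial K$, so it also has rank $n-2$. Some irreducible factor $q$ of the hyperbolic polynomial of $K^*$ vanishes on an open part of $\Sigma$. This part is Zariski dense in $\{q=0\}$. Therefore $\det q''$ does not vanish identically on $\{q=0\}$, and $p(q'(s))=0$ whenever $q(s)=0$.

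Let $s\neq0$ be any real zero of $q$ with $\det q''(s)\ne0$. We claim that $s\in\pm K^*$. Since $q'(s)\ne0$, zero is a simple eigenvalue of $s$, and so $\langle q'(s),e\rangle\neq0$ for all $e\in\inte K^*$. Thus $q'(s)\in\pm K$, and $p(q'(s))=0$ gives $q'(s)\in\pm\partial K$. The same holds at all nearby zeros of $q$. The map $q'$ is a diffeomorphism near $s$. It carries $\{q=0\}$ to a hypersurface contained in $\pm\partial K$, whose tangent space at $q'(s)$ is $s^\perp$. Hence $s^\perp$ supports $K$, which proves the claim.

A generic real line in a direction $e\in\inte K^*$ meets $\{q=0\}$ in $\deg q$ distinct points, at all of which $\det q''\neq0$. Only the first and the last of them can lie in $\pm K^*$. So $q$ is a nondegenerate hyperbolic quadratic form. Its hyperbolicity cone contains $K^*$, and by the claim its boundary lies in $K^*$. The two cones are therefore equal.
\end{proof}

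\begin{theorem}\label{thm:curved}
\textup{(a)} A proper cone with a curved ray has a s.c.\ barrier that belongs to a rational pair if and only if it is linearly isomorphic to a second-order cone.

\textup{(b)} A set $D$ with a curved boundary point has such a barrier if and only if it is affinely isomorphic to the paraboloid $\{(u,t):u^\top u\le t\}$.
\end{theorem}
\begin{proof}
The barriers $-\ln(t^2-u^\top u)$ and $-\ln(t-u^\top u)$ belong to rational pairs \cite{DDS}. The converse in (a) follows from Theorem \ref{thm:hyper}(a) and Lemma \ref{lem:curved}.

For (b), the cone $\hat D$ has a curved ray, and $\hat D^*$ is a hyperbolicity cone by Theorem \ref{thm:hyper}(b). If $Q$ is the least common denominator of $\Phi'$, then $\tau^{1+\deg Q}Q(x/\tau)$ vanishes on $\partial\hat D$ and has no zero in $\inte\hat D$. By Lemma \ref{lem:curved}, $D$ is bounded by an ellipsoid, a sheet of a hyperboloid, or a paraboloid. In the first two cases, $\delta_*$ is, up to sign and a linear term, the square root of a quadratic form of rank $n\ge2$. Such a function is not rational, contrary to Theorem \ref{thm:hyper}(b).
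\end{proof}

\section{Other set constraints}\label{sec:sets}

\subsection{Epigraphs of convex univariate functions}
In the plane we obtain a complete classification.

\begin{corollary}\label{cor:plane}
A set $D\subset\R^2$ has a s.c.\ barrier that belongs to a rational pair if and only if it is affinely isomorphic to $\R^2_+$ or to $\{(z,t):z^2\le t\}$.
\end{corollary}
\begin{proof}
Both sets have such barriers. Conversely, $\inte D$ is a connected component of $\{Q\neq0\}$, so $D$ is semialgebraic. If $D$ has a curved point, we use Theorem \ref{thm:curved}(b). Otherwise $D$ is a polyhedron. Then $\delta_*$ is both piecewise linear and rational on $\inte D_*$, so it is linear there. This means that $D$ has exactly one vertex.
\end{proof}

\begin{example}
The set $\{(z,t):|z|^p\le t\}$ has a rational pair only for $p\in\{1,2\}$. The set $\{(z,t):zt\ge1,\ z>0\}$ has none. So no other barrier can replace the square root in the conjugate of $-\ln(zt-1)$, or the inner Newton iteration that \cite{DDS} uses for $|z|^p$ with $p\notin\{1,2\}$, by rational formulas for both gradients.
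\end{example}

\subsection{Generalized power cone}
Let $m\geq 2$ and let $\alpha\in\R^m_{++}$ satisfy $\sum_j\alpha_j=1$. Consider the cone $\{(s,u):s\ge0,\ \prod_js_j^{\alpha_j}\ge\|u\|_2\}$. At a boundary point with $s>0$, the Hessian of $\|u\|_2-\prod_js_j^{\alpha_j}$ is positive semidefinite, with kernel spanned by $(s,0)$ and $(0,u)$. The tangent hyperplane meets this kernel in the line spanned by $(s,u)$, so the cone has a curved ray.

For $m\ge3$ the cone has a proper face of dimension $m-1\ge2$. For $m=2$ it has a planar section bounded by $s_1=|u_1|^{1/\alpha_1}$. So it is a second-order cone only for $m=2$ and $\alpha=(\frac12,\frac12)$. By Theorem \ref{thm:curved}(a), this is the only case with a rational pair.

\subsection{Hyperbolic polynomials from matroids}
Let $E_k$ denote the elementary symmetric polynomial of degree $k$. The test problems in \cite{DDS,DDS3} use these polynomials and the V\'amos-like polynomials
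\[
V_m:=E_4(x_1,\ldots,x_{2m})-\sum_{k=2}^mx_1x_2x_{2k-1}x_{2k}-\sum_{k=2}^{m-1}x_{2k-1}x_{2k}x_{2k+1}x_{2k+2}.
\]
All of them are hyperbolic in every direction in the open positive orthant; for $V_m$ see \cite{AB}.

\begin{corollary}
No s.c.\ barrier for the hyperbolicity cone of $E_k(x_1,\ldots,x_n)$ with $3\le k\le n-1$, or of $V_m$ with $m\ge4$, belongs to a rational pair.
\end{corollary}
\begin{proof}
Let $p$ be a multiaffine hyperbolic polynomial of degree at least $3$, and suppose that $p''$ is nonsingular at a nonzero boundary point of its cone $K_p$. We claim that $K_p^*$ is not a hyperbolicity cone. Otherwise Lemma \ref{lem:curved} shows that a nondegenerate quadratic form divides $p$. This is impossible, because the factors of a multiaffine polynomial involve disjoint sets of variables.

For $p=E_k$, take the boundary point $(t,1,\ldots,1)$ with $t=-(n-k)/k$. The Hessian there preserves the plane $\Pi:=\{(\alpha,\beta,\ldots,\beta)\}$. In the coordinates $(\alpha,\beta)$ it has a zero diagonal entry and a nonzero off-diagonal entry, so it is nonsingular on $\Pi$. On $\Pi^\perp$ it is multiplication by
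\[
-\binom{n-3}{k-2}-t\binom{n-3}{k-3}=-\binom{n-3}{k-3}\Big(\frac{n-k}{k-2}-\frac{n-k}{k}\Big)\neq0.
\]
The claim and Theorem \ref{thm:hyper}(a) settle this case.

Now let $K$ be the cone of $V_m$, let $\ell:=m-1\ge3$, and put
\[
p:=\frac{\partial V_m}{\partial x_1}=E_3(x_2,\ldots,x_{2m})-x_2\sum_{k=2}^mx_{2k-1}x_{2k}.
\]
As $x_1\to+\infty$, one eigenvalue of $(x_1,x')$ tends to $+\infty$, and the others tend to the eigenvalues of $x'$ with respect to $p$. So $K_p$ is the closure of the projection of $K$ along the first coordinate, and $K_p^*$ is the face $\{s\in K^*:s_1=0\}$. A face of a hyperbolicity cone is a hyperbolicity cone in its linear span \cite{LRS}. It is therefore enough to apply the claim to $p$.

Take the boundary point $(t,1,\ldots,1)$ with $t=-(2\ell-1)/3$. As before, the Hessian is nonsingular on $\Pi$. On vectors in $\Pi^\perp$ that are antisymmetric within each pair $(x_{2k-1},x_{2k})$, it is multiplication by $2-2\ell$. On vectors in $\Pi^\perp$ that are constant on each pair, it is multiplication by $(4-2\ell)/3$. Both numbers are nonzero.
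\end{proof}

\appendix

\section{Holomorphic extension of rational pairs}\label{app:proof}

In this appendix we prove Theorem \ref{thm:tube}. Write $g:=\Phi'$ and $z=x+i\xi$. For a real function $\varphi$ on an open subset of $\C^n$, let $\partial\varphi:=\nabla_x\varphi-i\nabla_\xi\varphi$, so that $d\varphi=\re\langle\partial\varphi,dz\rangle$.

\subsection{The domain and the poles}

\begin{lemma}\label{lem:open}
If $0\in\Omega$ and $g(0)=0$, then the sublevel sets of $\Phi$ and $\Phi_*$ are compact subsets of $\Omega$ and $\Omega_*$, respectively.
\end{lemma}
\begin{proof}
Along a segment from $0$ to a point $\bar x\in\partial\Omega$, the derivative of $\Phi$ tends to $+\infty$ \cite[Lemma 26.2]{Roc}. This derivative is a rational function of one variable, so it is not integrable. Since $\Phi$ is closed, $\Phi(\bar x)=+\infty$. Thus the sublevel sets of $\Phi$ are closed sets contained in $\Omega$. They are bounded because $0\in\Omega_*$. The argument for $\Phi_*$ is the same.
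\end{proof}

Let $P:=\{z\in\C^n:Q(z)=0\}$, and let $q_1,\ldots,q_r$ be the distinct irreducible factors of $Q$ over $\C$. The rational form $\omega:=\langle g(z),dz\rangle$ is closed, so it has the classical decomposition
\[
\omega=dR+\sum_{k=1}^rc_k\frac{dq_k}{q_k},\qquad c_k\in\C,
\]
where $R$ is a rational function with poles in $P$. Indeed, $H_1(\C^n\setminus P)$ is generated by small loops around the components of $P$. Suitable $c_k$ therefore cancel all periods, and the remaining primitive is single-valued and of moderate growth, hence rational.

Let $I\subset P$ consist of the singular points of $P$ and the common zeros of the coprime numerator and denominator of $R$. This algebraic set has complex dimension at most $n-2$. For $\varepsilon\in\C^r$ define
\[
\omega_\varepsilon:=\omega+\sum_k\varepsilon_k\frac{dq_k}{q_k}=:\langle g_\varepsilon(z),dz\rangle .
\]
On $\C^n\setminus P$ we use the complete Hermitian metric
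\begin{equation}\label{eq:metric}
|dz|^2+\sum_k|dq_k/q_k|^2 .
\end{equation}

\begin{lemma}\label{lem:poles}
Let $z_j\notin P$ converge to $z_0\in P$.
\begin{itemize}
\item[(a)] If $z_0\notin I$ and $\varepsilon^j\to0$, then $|g_{\varepsilon^j}(z_j)|\to\infty$.
\item[(b)] Fix $\varepsilon$ such that the numbers $\re(c_k+\varepsilon_k)$ are linearly independent over $\mathbb Q$, and let $v_j\in\C^n$ be bounded. Then the norm of the covector $g_\varepsilon(z_j)-v_j$ in the metric \eqref{eq:metric} does not tend to zero.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Exactly one $q_k$ vanishes at $z_0$, and it is a local coordinate there. If $R$ has a pole along $q_k=0$, then near $z_0$ it equals $q_k^{-m}$ times a unit, with $m\ge1$. In that case $|g_{\varepsilon^j}|$ is of order $|q_k|^{-m-1}$. Otherwise $c_k\ne0$, and $|g_{\varepsilon^j}|$ is of order $|q_k|^{-1}$.

(b) Suppose that the norm tends to zero. It is a semialgebraic function of $(z,v)$. The curve selection lemma \cite[Proposition 8.1.13]{BCR} gives a real analytic arc $(z(t),v(t))$ with $z(0)\in P$ and $z(t)\notin P$ for small $t>0$, along which the norm tends to zero as $t\downarrow0$. Let $m_k\geq0$ be the order of $q_k(z(t))$ at $t=0$. These integers are not all zero. The speed of the arc in the metric \eqref{eq:metric} is $O(1/t)$, while
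\[
\langle g_\varepsilon(z(t))-v(t),z'(t)\rangle=\frac{d}{dt}R(z(t))+\frac1t\sum_k(c_k+\varepsilon_k)m_k+O(1).
\]
The sum over $k$ is nonzero, and the derivative of the Laurent series $R(z(t))$ has no term in $1/t$. So the left-hand side has modulus at least a positive multiple of $1/t$. This bounds the norm away from zero, a contradiction.
\end{proof}

\subsection{Small perturbations with large Levi form}
For a smooth real function $\varphi$ on an open subset of $\C^n$, let
\[
\mathcal L\varphi[v]:=\varphi''[v,v]+\varphi''[iv,iv]
\]
be its Levi form. It vanishes if $\varphi$ is the real part of a holomorphic function. If $\mathcal L\varphi$ is negative definite on a complex $2$-plane, then $\varphi''$ has at least two negative eigenvalues. Otherwise $\varphi''$ would be nonnegative on a real $3$-dimensional subspace of the plane, and such a subspace contains a complex line.

\begin{lemma}\label{lem:levi}
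Let $C\subseteq I$ be compact, let $W\subseteq\C^n$ be an open set containing $C$, and let $\Lambda,\delta>0$. There is a smooth real function $u$ with compact support in $W$ such that $\sup|\partial u|<\delta$ and, at each point of $C$,
\begin{equation}\label{eq:levi}
\mathcal Lu[v]>\Lambda|v|^2\quad\text{for all nonzero $v$ in some complex $2$-plane.}
\end{equation}
\end{lemma}
\begin{proof}
Let $I_0:=I$, and let $I_{j+1}$ be the singular locus of $I_j$. Then $I_j=\emptyset$ for large $j$, and each component of $I_j\setminus I_{j+1}$ is a complex manifold of codimension at least $2$. We start with $u=0$ and use descending induction on $j$.

Suppose that \eqref{eq:levi} holds on $C\cap I_{j+1}$. The condition is open, so the set $E$ of points of $C\cap I_j$ where it fails is a compact subset of $I_j\setminus I_{j+1}$. Let $d$ be the distance to $I_j$. Choose a smooth $\zeta\ge0$ that equals $1$ on $E$ and has compact support in an open subset of $W\setminus I_{j+1}$ on which $d^2$ is smooth. Let $\beta\in C_c^\infty(\R)$ equal $1$ near $0$. Add to $u$ the function
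\[
\lambda\,\zeta\,d^2\,\beta(d^2/\rho^2),\qquad \lambda,\rho>0 .
\]
It vanishes near $I_{j+1}$. At points of $I_j\setminus I_{j+1}$ its Levi form is $4\lambda\zeta|v^\perp|^2$, where $v^\perp$ is the normal component of $v$. So \eqref{eq:levi} is preserved at the points of $I_j$ where it held. For large $\lambda$, independent of $\rho$, it also holds on $E$. The gradient of the added function is $O(\lambda\rho)$, so $\sup|\partial u|<\delta$ persists for small $\rho$.
\end{proof}

\subsection{Deforming paths in the tube}

\begin{proposition}\label{prop:path}
Assume that $0\in\Omega$, $\Phi(0)=0$ and $g(0)=0$. Let $M:=(\frac12\Omega+i\R^n)\setminus P$, and let $\gamma$ be a path in $M$ from $0$ to a point $z_1\in i\R^n$. If $\re\int_\gamma\omega\ge0$, then $z_1=0$ and $\gamma$ is contractible in $M$.
\end{proposition}
\begin{proof}
\emph{Step 1: the function $f$.} On $\frac12\Omega$ define
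\[
\theta(x):=\tfrac12\Phi(2x),\qquad w(x):=\theta(x)-\Phi(x).
\]
Fenchel's inequality $\Phi(2x)\ge\langle g(x),2x\rangle-\Phi_*(g(x))$ gives $w(x)\ge\frac12\Phi_*(g(x))$. By Lemma \ref{lem:open}, an upper bound on $w(x)$ confines $g(x)$ to a compact subset of $\Omega_*$, and hence confines $x$ to a compact subset of $\Omega$. It then bounds $\Phi(2x)$ as well. So the sublevel sets of $w$ are compact subsets of $\frac12\Omega$.

On $M$ consider the possibly multivalued function
\[
f(z):=\theta(x)-\re\int_0^z\omega,\qquad \partial f(z)=g(2x)-g(z).
\]
Its derivatives are single-valued. Since $g$ has a smooth inverse, $\Phi''(0)\succ0$. Near $0$, the branch with $f(0)=0$ is
\[
\tfrac12\Phi''(0)[x,x]+\tfrac12\Phi''(0)[\xi,\xi]+O(|z|^3).
\]
Fix any closed ball $B\subset M$ centered at $0$ on which $f''\succ0$. Choose $\kappa\in(0,\frac13)$ such that this branch is at least $3\kappa$ on $\partial B$. When we continue $f$ along $\gamma$, its final value is at most $0$. Choose $L\geq1$ such that $f\le L-1$ along $\gamma$. It is enough to show that $\gamma$ is homotopic in $M$, with fixed endpoints, to a path in $B$, because $B$ can be taken arbitrarily small.

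\emph{Step 2: a cutoff that creates no critical points.} Choose a smooth $\chi:\R\to[0,L]$ with $-\frac12\le\chi'\le0$ that vanishes for large arguments and satisfies $\chi(w(x))=L$ for all $z$ near $B\cup\gamma$. By Step 1, $\chi\circ w$ is supported in a compact set $A\subset\frac12\Omega$. We claim that there is $\delta>0$ such that
\begin{equation}\label{eq:omit}
\big|(1-\mu)g(2x)+\mu g(x)-g(z)\big|\ge2\delta
\end{equation}
whenever $x\in A$, $z\notin P\cup\inte B$ and $\mu\in[0,\frac12]$.

If not, there are such $z_j$ and $\mu_j$ with $x_j\to x\in A$, $\mu_j\to\mu$, and
\[
g(z_j)\to y:=(1-\mu)g(2x)+\mu g(x).
\]
By convexity $y\in\Omega_*$, so the rational map $\Phi_*'$ is holomorphic near $y$. The identity $\Phi_*'\circ g=\mathrm{id}$ holds on $\Omega$, and hence at every complex point where the composition is defined. Thus $z_j=\Phi_*'(g(z_j))$ converges to the real point $\Phi_*'(y)$, which must be $x$. Now $g(x)=y$ gives $g(2x)=g(x)$, so $x=0$. Then $z_j\to0$, a contradiction.

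Let $\sigma:\R^n\to[0,1]$ be smooth, compactly supported and equal to $1$ near $0$. Put
\[
b(z):=\chi(w(x))\,\sigma(\xi/N).
\]
For $\tau\in[0,1]$ we have, with $\mu:=-\tau\chi'(w(x))\sigma(\xi/N)\in[0,\frac12]$,
\[
\partial(f+\tau b)=(1-\mu)g(2x)+\mu g(x)-g(z)-\frac{i\tau}{N}\chi(w(x))\sigma'(\xi/N).
\]
Fix $N$ so large that $b=L$ near $B\cup\gamma$ and the last term has norm at most $\delta$. Then $b$ has compact support, and \eqref{eq:omit} gives
\begin{equation}\label{eq:slope}
|\partial(f+\tau b)|\ge\delta\quad\text{on }\supp b\setminus(P\cup\inte B),\quad\text{for all }\tau\in[0,1].
\end{equation}

\emph{Step 3: perturbation near the poles.} Choose $\Lambda>0$ such that $\mathcal L(\theta+\tau b)[v]\le\Lambda|v|^2$ on $\supp b$ for all $\tau\in[0,1]$. Take $u$ from Lemma \ref{lem:levi}, with $C:=I\cap\supp b$ and $W:=\C^n\setminus(B\cup\gamma)$. Then \eqref{eq:levi} holds on an open set $O\supseteq C$. Define
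\[
F(z):=\theta(x)-u(z)-\re\int_0^z\omega_\varepsilon .
\]
We claim that for all sufficiently small $\varepsilon$ the following holds:
\begin{itemize}
\item[$(*)$] for every $\tau\in[0,1]$, at every critical point of $F+\tau b$ in $M\cap\supp b$, the Hessian of $F+\tau b$ is positive definite or has at least two negative eigenvalues.
\end{itemize}
On $B$ the Hessian is close to $f''$, so it is positive definite. On $O\cap\supp b$ the Levi form of $F+\tau b$ equals $\mathcal L(\theta+\tau b)-\mathcal Lu$, which is negative definite on a complex $2$-plane. It remains to show that there are no other critical points.

Suppose that there are, for a sequence $\varepsilon^j\to0$. After passing to a subsequence, we get $\tau_j\to\tau$ and $z_j\to z_0\in\supp b\setminus(O\cup\inte B)$ with
\[
g_{\varepsilon^j}(z_j)=\partial(\theta-u+\tau_jb)(z_j).
\]
If $z_0\notin P$, then in the limit $\partial(f+\tau b)(z_0)=\partial u(z_0)$, contrary to \eqref{eq:slope}. If $z_0\in P$, then $z_0\notin I$, and the boundedness of the right-hand side contradicts Lemma \ref{lem:poles}(a). This proves $(*)$.

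Fix a small $\varepsilon$ for which $(*)$ holds and, in addition:
\begin{itemize}
\item $|F-f|<\kappa$ on $B$ and along $\gamma$, for the branches that vanish at the starting point $0$;
\item the real parts of the numbers $c_k+\varepsilon_k$ are linearly independent over $\mathbb Q$;
\item their imaginary parts are rational.
\end{itemize}

\emph{Step 4: the Palais-Smale condition.} By the last property, the periods of $\re\omega_\varepsilon$ form a discrete subgroup of $\R$. So the graph $X\subset M\times\R$ of all branches of $F$ is a closed submanifold and a covering space of $M$. We regard $F$ as a single-valued function on $X$, and we lift the other functions to $X$. By Sard's theorem, $F$ has a regular value $L'\in(L-\kappa,L)$. Define
\[
X^+:=\{b>0\}\subseteq X,\qquad h:=\frac{F-L'}{b}\ \text{ on }X^+.
\]
Give $X^+$ the metric \eqref{eq:metric} divided by $b^2$. It is complete, because \eqref{eq:metric} is complete and $b$ is bounded and Lipschitz. At a point where $h=-\tau$, we have
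\begin{equation}\label{eq:dh}
dh=\frac{dF+\tau\,db}{b}.
\end{equation}
So the norm of $dh$ in the new metric is the norm of $dF+\tau\,db$ in the metric \eqref{eq:metric}.

We claim that every sequence in $h^{-1}[-1,0]$ along which this norm tends to zero has a subsequence that converges in $X^+$. The projections of the sequence lie in the compact set $\supp b$. By Lemma \ref{lem:poles}(b), they do not accumulate on $P$. The values $F=L'+hb$ are bounded. Hence a subsequence converges in $X$ to a point where $F+\tau b=L'$ and $dF+\tau\,db=0$ for some $\tau\in[0,1]$. If $b$ vanished at this point, then so would $db$, since $b\geq0$. This would make $L'$ a critical value of $F$. So the limit is in $X^+$, as claimed.

\emph{Step 5: Morse theory.} Lift $\gamma$ and $B$ to $\tilde\gamma$ and $\tilde B$ in $X^+$, starting from the point over $0$ where $F=0$. On these lifts, $h=(F-L')/L$. We have $F<\kappa$ at both endpoints of $\tilde\gamma$, $F>2\kappa$ on $\partial\tilde B$, and $F<L'$ along $\tilde\gamma$. So there are $-1<a_0<a_1<0$ such that
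\begin{equation}\label{eq:levels}
h<a_0\text{ at the endpoints of }\tilde\gamma,\qquad h>a_0\text{ on }\partial\tilde B,\qquad h<a_1\text{ along }\tilde\gamma.
\end{equation}
By Step 4, the critical points of $h$ in $h^{-1}[-1,0]$ form a compact set. By \eqref{eq:dh}, each of them is a critical point of $F+\tau b$ with $\tau=-h$, and the two Hessians there differ by the positive factor $b$. The alternative in $(*)$ is stable under small perturbations. So, after a compactly supported $C^2$-small perturbation of $h$ and a small change of $a_0$ and $a_1$, we may assume the following: \eqref{eq:levels} still holds, $a_0$ and $a_1$ are regular values, and all critical points in $h^{-1}[a_0,a_1]$ are nondegenerate with index different from $1$.

We now use the basic theorem of Morse theory on complete manifolds \cite{Pal}. Under the Palais-Smale condition of Step 4, $\{h\le a_1\}$ is obtained from $\{h\le a_0\}$, up to homotopy, by attaching one cell for each of the finitely many critical points in between. The dimension of each cell is the index of its critical point. No $1$-cells are attached. By cellular approximation, $\tilde\gamma$ is homotopic with fixed endpoints to a path in $\{h\le a_0\}$. This path starts inside $\tilde B$ and cannot meet $\partial\tilde B$, so it stays in $\tilde B$. Projecting the homotopy to $M$ completes the proof.
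\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tube}]
Fix $x^0\in\Omega$. Translating the variable and subtracting a real affine function from $\Phi$ affect neither the hypotheses nor the conclusions. So we may assume that $x^0=0$, $\Phi(0)=0$ and $g(0)=0$.

Suppose that $Q$ vanishes at a point of $i\R^n$. On a generic complex line through this point, a small circle around it lies in $M$, and $Q$ has nonzero winding number along the circle. The set $M$ is connected, so we can join the circle to $0$ and obtain a loop $\gamma$ that is not contractible in $M$. For one of the two orientations of $\gamma$ we have $\re\int_\gamma\omega\ge0$. This contradicts Proposition \ref{prop:path}. Since $x^0$ was arbitrary, $Q$ has no zero in $\Omega+i\R^n$. On this convex set the closed holomorphic form $\omega$ has a primitive, which extends $\Phi$.

Finally, apply Proposition \ref{prop:path} to the segment from $0$ to $i\xi\ne0$. We get $\re\Phi(i\xi)<0=\Phi(0)$, which is \eqref{eq:ridge}. The statements for $\Phi_*$ follow by symmetry.
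\end{proof}

\section{Comparison with some related results}\label{app:related}

\subsection{Homaloidal polynomials}
Dolgachev \cite{Dol} classified the reduced homaloidal plane curves, and Huh \cite{Huh} classified the homaloidal hypersurfaces with isolated singularities. In algebraic statistics, homaloidal determinants correspond to linear concentration models with a rational maximum likelihood estimator \cite{AGKMS,CMS}. Among undirected graphical models these are exactly the chordal ones \cite{SU,ADMV}. Etingof, Kazhdan and Polishchuk \cite{EKP} asked whether a homogeneous polynomial whose multiplicative Legendre transform is a polynomial must come from a prehomogeneous vector space. Kogiso and Sato \cite{KS} gave counterexamples. Corollary \ref{cor:symm}(b) shows that when such a polynomial defines a convex barrier, its cone is symmetric.

\subsection{Conjugates of barriers}
Hyperbolic barriers were introduced by G\"uler \cite{Gul}. Their conjugates were recently studied by Harvey and Lawson \cite{HL} and by Wei \cite{Wei}, who obtains Jordan-algebra rigidity from polynomial duality. Both papers start from a hyperbolic polynomial. The new part of Corollary \ref{cor:symm}(b) is that this assumption is unnecessary. The rest of its proof uses the property $\Phi''(x)K\subseteq K^*$, which goes back to \cite{Gul} and was developed in \cite{NT}. Numerical procedures for conjugate gradients on several nonsymmetric cones are given in \cite{DDS,KAV}.

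\subsection{The method}
Using a mountain pass to draw global conclusions from the absence of critical points is familiar from global inversion theorems \cite{Kat}. Bounding the Morse index through the Levi form is the idea of Andreotti and Frankel \cite{AF}. Dimca and Papadima \cite{DP} used Morse theory to compute the degree of a polynomial gradient map. The ingredients specific to our proof are the function $f$, and the observation that the points of indeterminacy of $\Phi'$ can be made to contribute only critical points of index at least two.

\subsection{What is not proved}
Theorem \ref{thm:hyper} gives necessary conditions, and we do not claim that they are sufficient. The results are complete classifications only in the settings of Theorem \ref{thm:curved} and Corollary \ref{cor:plane}. If $D$ is not a cone and $\Phi$ is not a combination of logarithms, we have shown that $\hat D^*$ is a hyperbolicity cone, but not that $\hat D$ is one. Our obstructions concern barriers on the set itself, so they do not exclude reformulations with auxiliary variables. They also do not apply to explicit pairs whose gradients contain radicals or logarithms, such as the pair used in \cite{DDS} for geometric programming.

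\begin{thebibliography}{99}

\bibitem{ADMV} C.~Am\'endola, R.~A. Dinu, M.~Micha{\l}ek, and M.~Vodi\v{c}ka, \emph{On the maximum likelihood degree for Gaussian graphical models}, arXiv:2410.07007.

\bibitem{AGKMS} C.~Am\'endola, L.~Gustafsson, K.~Kohn, O.~Marigliano, and A.~Seigal, \emph{Differential equations for Gaussian statistical models with rational maximum likelihood estimator}, arXiv:2304.12054.

\bibitem{AB} N.~Amini and P.~Br\"and\'en, \emph{Non-representable hyperbolic matroids}, Adv. Math., 334 (2018), pp.~417--449.

\bibitem{AF} A.~Andreotti and T.~Frankel, \emph{The Lefschetz theorem on hyperplane sections}, Ann. of Math., 69 (1959), pp.~713--717.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{CMS} S.~Cox, P.~Misra, and P.~Semnani, \emph{Homaloidal polynomials and Gaussian models of maximum likelihood degree one}, arXiv:2402.06090.

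\bibitem{DP} A.~Dimca and S.~Papadima, \emph{Hypersurface complements, Milnor fibers and higher homotopy groups of arrangements}, Ann. of Math., 158 (2003), pp.~473--507.

\bibitem{Dol} I.~V. Dolgachev, \emph{Polar Cremona transformations}, Michigan Math. J., 48 (2000), pp.~191--202.

\bibitem{EKP} P.~Etingof, D.~Kazhdan, and A.~Polishchuk, \emph{When is the Fourier transform of an elementary function elementary?}, Selecta Math., 8 (2002), pp.~27--66.

\bibitem{Gar} L.~G{\aa}rding, \emph{An inequality for hyperbolic polynomials}, J. Math. Mech., 8 (1959), pp.~957--965.

\bibitem{Gul} O.~G\"uler, \emph{Hyperbolic polynomials and interior point methods for convex programming}, Math. Oper. Res., 22 (1997), pp.~350--377.

\bibitem{HL} F.~R. Harvey and H.~B. Lawson, Jr., \emph{Duality for G{\aa}rding operators and a new inequality of GM/AM type}, arXiv:2609.28773.

\bibitem{Huh} J.~Huh, \emph{Milnor numbers of projective hypersurfaces with isolated singularities}, Duke Math. J., 163 (2014), pp.~1525--1548.

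\bibitem{KAV} L.~Kapelevich, E.~D. Andersen, and J.~P. Vielma, \emph{Computing conjugate barrier information for nonsymmetric cones}, arXiv:2201.04121.

\bibitem{DDS} M.~Karimi and L.~Tun\c{c}el, \emph{Domain-Driven Solver (DDS) Version 2.0: a MATLAB-based software package for convex optimization problems in Domain-Driven form}, arXiv:1908.03075.

\bibitem{DDS3} M.~Karimi and L.~Tun\c{c}el, \emph{Efficient interior-point methods for hyperbolic programming via straight-line programs}, arXiv:2602.23260.

\bibitem{Kat} G.~Katriel, \emph{Mountain pass theorems and global homeomorphism theorems}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 11 (1994), pp.~189--209.

\bibitem{KS} T.~Kogiso and F.~Sato, \emph{Clifford quartic forms and local functional equations of non-prehomogeneous type}, J. Math. Sci. Univ. Tokyo, 23 (2016), pp.~791--866.

\bibitem{KPV} M.~Kummer, D.~Plaumann, and C.~Vinzant, \emph{Hyperbolic polynomials, interlacers, and sums of squares}, Math. Program., 153 (2015), pp.~223--245.

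\bibitem{LRS} B.~F. Louren\c{c}o, V.~Roshchina, and J.~Saunderson, \emph{Hyperbolicity cones are amenable}, Math. Program., 204 (2024), pp.~753--764.

\bibitem{NN} Y.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.

\bibitem{NT} Y.~Nesterov and L.~Tun\c{c}el, \emph{Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems}, SIAM J. Optim., 26 (2016), pp.~139--170.

\bibitem{Pal} R.~S. Palais, \emph{Morse theory on Hilbert manifolds}, Topology, 2 (1963), pp.~299--340.

\bibitem{Ren} J.~Renegar, \emph{Hyperbolic programs, and their derivative relaxations}, Found. Comput. Math., 6 (2006), pp.~59--79.

\bibitem{Roc} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{SU} B.~Sturmfels and C.~Uhler, \emph{Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry}, Ann. Inst. Statist. Math., 62 (2010), pp.~603--638.

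\bibitem{Wei} D.~Wei, \emph{Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity}, arXiv:2609.31592.

\end{thebibliography}

\end{document}
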